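# A short convergence proof for consensus-based adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of exponential convergence for the consensus-based adaptive sampling dynamics of Lyu and Lei with a quadratic residual. For a Gaussian law, the consensus potential is proportional to the negative logarithm of the reweighted density, so one differentiation gives the force and the moment equations. In continuous time these equations are linear, and the limit is exactly the target. In discrete time, a two-sided matrix inequality gives convergence from every nondegenerate Gaussian law, on a sharp range of time steps four times as long as the original one. The original discrete covariance formula comes from a truncation and is false as an exact statement, because the limit has a positive bias of the order of the time step. We prove the corrected statement and recover the original formula, with an error bound uniform in time, when the initial and target covariances commute.

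## 1. Introduction

Adaptive construction of a surrogate model calls for new samples where the current residual is large. For free energy surfaces, each value of the residual costs a restrained molecular simulation, and its gradient is unavailable. The consensus-based adaptive sampling (CAS) method of Lyu and Lei [1] therefore moves random walkers in a quadratic potential fitted to their reweighted mean and covariance. Its main theoretical result [1, Proposition 2.5], with the companion [1, Proposition 2.3], asserts exponential convergence to the residual-based Gibbs distribution when the residual is quadratic. A proof faces two difficulties: (I) the force depends nonlinearly on the law of the walkers; (II) after time discretization, the covariance obeys a nonlinear recursion in matrices that need not commute.

Earlier analyses treat the first difficulty by computing the reweighted moments and substituting them into the moment equations. This is the route of Carrillo, Hoffmann, Stuart and Vaes [2] for the original consensus-based sampler, of Bouillon et al. [3] for a localized variant, and of [1]. The second difficulty is left unresolved in [1], where the matrices are treated as commuting and the terms of second order in the time step are dropped. The first simplification changes the transient, and the second changes the limit. We know of no other proof for the CAS dynamics.

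In this paper, we remove (I) by differentiating the logarithm of the reweighted density, so that its moments never have to be computed. We settle (II) by squeezing the covariance between two multiples of its limit. The latter device comes from the contraction theory of Riccati maps [5, 6, 7], but it takes only a few lines here and no result of that theory is needed.

## 2. Methods

### 2.1. Sampling dynamics

Fix inverse temperatures $\kappa_l,\kappa_h>0$ and a friction coefficient $\gamma>0$. Put $\kappa=\kappa_l+\kappa_h$, which is denoted by $\kappa_t$ in [1]. The negative residual is
$$
\mathcal L^-(z)=\tfrac12(z-\mu)^\top\Sigma^{-1}(z-\mu),\qquad z\in\mathbb R^M,\quad \Sigma\succ0 .
$$
The target is $q^*\propto e^{-\kappa_h\mathcal L^-}$, that is, $q^*=\mathcal N(\mu,V_*)$ with $V_*=\kappa_h^{-1}\Sigma$. Throughout, $\preceq$ is the usual order on symmetric matrices and $\|\cdot\|$ is the spectral norm.

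Let $p=e^{-\kappa_l\mathcal L^-}$. For a law $\rho$, let $\mathcal M(\rho)$ and $\kappa^{-1}\mathcal V(\rho)$ be the mean and covariance of the probability measure proportional to $p\rho$. When $\mathcal V(\rho)$ is invertible, define
$$
G_\rho(z)=\tfrac12\big(z-\mathcal M(\rho)\big)^\top\mathcal V(\rho)^{-1}\big(z-\mathcal M(\rho)\big).
$$
The CAS dynamics and its Euler discretization are
$$
\mathrm dz_t=-\frac1\gamma\nabla G_{\rho_t}(z_t)\,\mathrm dt+\sqrt{\frac{2}{\gamma\kappa_h}}\,\mathrm dW_t,\qquad \rho_t=\operatorname{Law}(z_t),\tag{2.1}
$$
$$
z_{n+1}=z_n-\frac{\delta t}{\gamma}\nabla G_{\rho_n}(z_n)+\sqrt{\frac{2\delta t}{\gamma\kappa_h}}\,\eta_n,\qquad \rho_n=\operatorname{Law}(z_n).\tag{2.2}
$$
Here $W$ is a standard Brownian motion and the $\eta_n$ are independent standard Gaussian vectors, all independent of $z_0$. The initial law is $\rho_0=\mathcal N(m_0,V_0)$, with arbitrary $m_0$ and $V_0\succ0$. This mean-field Gaussian setting is the one used in the proofs of [1]; see also Section 3.1.

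We abbreviate
$$
H=\kappa_l\Sigma^{-1},\qquad r=\frac{\kappa_l}{\kappa_h},\qquad h=\frac{\delta t}{\gamma\kappa},\qquad B=I-hH,
$$
and write $\lambda_1\le\dots\le\lambda_M$ for the eigenvalues of $H$. Note that $HV_*=rI$ and $\kappa/\kappa_h=1+r$. In this notation, [1, Proposition 2.5] states that for $h\lambda_M<1/2$,
$$
m_n-\mu=B^n(m_0-\mu),\qquad V_n-V_*=(I-2hH)^n(V_0-V_*).\tag{2.3}
$$

### 2.2. The consensus force

**Lemma 2.1.** *If $\rho=\mathcal N(m,V)$ with $V\succ0$, then*
$$
\kappa\nabla G_\rho(z)=H(z-\mu)+V^{-1}(z-m).\tag{2.4}
$$

*Proof.* The normalized product $p\rho$ is Gaussian. By the definition of $G_\rho$, the Gaussian density with the same mean and covariance is proportional to $e^{-\kappa G_\rho}$. Hence $e^{-\kappa G_\rho}\propto p\rho$. Apply $-\nabla\log$ to both sides. ∎

The last term of (2.4) has mean zero under $\rho$, and its covariance with $z$ is the identity. In continuous time, it merely cancels part of the noise.

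### 2.3. Convergence analysis

We begin with (2.1), whose limit is exactly $q^*$. The discrete analysis that follows does not depend on this result.

**Proposition 2.2.** *Let $E_t=e^{-tH/(\gamma\kappa)}$. The solution of (2.1) has law $\mathcal N(m_t,V_t)$, where*
$$
m_t-\mu=E_t(m_0-\mu),\qquad V_t-V_*=E_t(V_0-V_*)E_t.\tag{2.5}
$$
*Moreover, $q^*$ is the only invariant law, Gaussian or not, for which the drift is defined.*

*Proof.* Along a solution, (2.1) is a linear SDE with deterministic coefficients, so $\rho_t$ is a nondegenerate Gaussian. (Existence is checked in Appendix A.) By (2.4), in the time variable $t/(\gamma\kappa)$ we have $\dot m=-H(m-\mu)$ and
$$
\dot V=-(H+V^{-1})V-V(H+V^{-1})+2(1+r)I=-H(V-V_*)-(V-V_*)H .
$$
This gives (2.5), and in particular $q^*$ is invariant.

For any invariant law, the coefficients of (2.1) are constant. The law is thus invariant for an Ornstein–Uhlenbeck process with a positive definite restoring matrix, so it is a nondegenerate Gaussian. By (2.5), it equals $q^*$. ∎

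We now turn to the scheme (2.2). Set
$$
Q=2h(rI+hH)\succ0,\qquad R(V)=BVB+h^2V^{-1}.
$$

**Lemma 2.3.** *For every $h>0$ and $n\ge0$, we have $\rho_n=\mathcal N(m_n,V_n)$ with $V_n\succ0$ and*
$$
m_n-\mu=B^n(m_0-\mu),\qquad V_{n+1}=Q+R(V_n).\tag{2.6}
$$

*Proof.* If $\rho_n=\mathcal N(m_n,V_n)$ with $V_n\succ0$, then (2.4) turns (2.2) into
$$
z_{n+1}-\mu=B(m_n-\mu)+(B-hV_n^{-1})(z_n-m_n)+\sqrt{2h(1+r)}\,\eta_n .
$$
The right side is Gaussian, with mean $B(m_n-\mu)$ and covariance
$$
BV_nB-2hB+h^2V_n^{-1}+2h(1+r)I=Q+R(V_n)\succ0 .
$$
The claim follows by induction. ∎

**Remark 2.4.** These two lemmas already give everything that the proof of [1, Proposition 2.5] establishes. The mean formula in (2.3) is exact. Deleting the $h^2$ terms in (2.6) and letting $V_n$ commute with $H$ leaves $V_{n+1}-V_*=(I-2hH)(V_n-V_*)$, which yields the covariance formula in (2.3). The next theorem makes neither simplification.

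**Theorem 2.5.** *Let $0<h\lambda_M<2$. There are a matrix $V_\infty\succ0$ and a number $\theta\in(0,1)$ such that, for every $m_0$ and every $V_0\succ0$,*
$$
|m_n-\mu|\le\|B\|^n|m_0-\mu|,\qquad \|V_n-V_\infty\|\le(s_0-1)\|V_\infty\|\,\theta^n .\tag{2.7}
$$
*Here $\|B\|<1$, and $s_0\ge1$ is any number with $s_0^{-1}V_\infty\preceq V_0\preceq s_0V_\infty$. The limit satisfies*
$$
0\prec V_\infty-\kappa_h^{-1}\Sigma\prec\frac{\delta t}{\gamma}\,\frac{\kappa_l^{-1}+\kappa_h^{-1}}{2-h\lambda_M}\,I,\tag{2.8}
$$
*and $\theta=1-2h\lambda_1+O(h^2)$ as $h\to0$.*

*Proof.* The bound on the mean follows from (2.6), since $|1-h\lambda_j|<1$ for all $j$.

*The limit.* In an orthonormal eigenbasis of $H$, the matrix $V_\infty=\operatorname{diag}(v_j)$ satisfies $V_\infty=Q+R(V_\infty)$ exactly when
$$
(2-h\lambda_j)\Big(v_j-\frac r{\lambda_j}\Big)=h\Big(2+r+\frac1{\lambda_jv_j}\Big),\qquad j=1,\dots,M.\tag{2.9}
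$$
As $v_j$ runs over $(0,\infty)$, the left side increases to $+\infty$, while the right side is positive and decreases from $+\infty$. So there is a unique positive root, and it satisfies $v_j>r/\lambda_j$. The right side is then less than $h(2+r+r^{-1})=\delta t\,(\kappa_l^{-1}+\kappa_h^{-1})/\gamma$, which proves (2.8). Put
$$
\theta=\max_j\big[(1-h\lambda_j)^2+h^2/v_j^2\big]=1-2h\lambda_1+O(h^2).
$$
This is the least number with $R(V_\infty)\preceq\theta V_\infty$. Since $R(V_\infty)=V_\infty-Q\prec V_\infty$, we have $\theta<1$.

*The squeeze.* Suppose that $s^{-1}V_\infty\preceq V_n\preceq sV_\infty$ with $s\ge1$. Inversion reverses the order, so also $s^{-1}V_\infty^{-1}\preceq V_n^{-1}\preceq sV_\infty^{-1}$. Therefore
$$
s^{-1}R(V_\infty)\preceq R(V_n)\preceq sR(V_\infty).
$$
Using $V_{n+1}-V_\infty=R(V_n)-R(V_\infty)$ and $R(V_\infty)\preceq\theta V_\infty$, we obtain
$$
(1-\theta+\theta s^{-1})V_\infty\preceq V_{n+1}\preceq(1-\theta+\theta s)V_\infty .
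$$
By convexity of $x\mapsto1/x$, the factor on the left is at least the reciprocal of the factor on the right. Induction gives
$$
s_n^{-1}V_\infty\preceq V_n\preceq s_nV_\infty,\qquad s_n=1+\theta^n(s_0-1).\tag{2.10}
$$
Since $1-s_n^{-1}\le s_n-1$, this proves (2.7). ∎

The range of time steps is sharp. If $h\lambda_M\ge2$ and $e$ is a unit eigenvector of $H$ for $\lambda_M$, then (2.6) gives $e^\top V_{n+1}e\ge e^\top V_ne+2hr$, so the covariance diverges.

The explicit covariance formula also has a rigorous counterpart. Appendix B shows that
$$
V_n=\kappa_h^{-1}\Sigma+B^n(V_0-\kappa_h^{-1}\Sigma)B^n+O(\delta t)
$$
uniformly in $n$, and that (2.3) holds with an error of the same order when $V_0$ commutes with $\Sigma$.

### 2.4. Related methods

The argument in [1] uses closed formulas for the reweighted mean and covariance, a pair of nonlinear stationarity equations, and an integral equation for the density. It then substitutes the reweighted moments into the moment recursions, where they cancel. Lemma 2.1 makes these steps unnecessary. The squeeze takes the place of the truncation.

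Several ingredients are borrowed. Freezing the coefficients to see that an invariant law is Gaussian is the argument of [2, Lemma 2.1], also used in [1]. The propagation of Gaussian laws by an affine update is as in [2, Lemma 2.2]. Trading a drift $\nabla\log\rho$ for diffusion is standard for Wasserstein gradient flows; see [8] for the Gaussian case. A different link between consensus-based sampling and Langevin dynamics, through the Moreau envelope, is given in [3].

The logarithm of the best constant $s$ in the squeeze is Thompson's metric [4]. Contraction properties of translations, congruences and inversion on positive definite matrices were developed by Bougerol [5], Liverani and Wojtkowski [6], and Lee and Lim [7]. Our squeeze is an elementary instance of that idea. The bias (2.8) is analogous to the known bias of the unadjusted Langevin algorithm for Gaussian targets [9]. What we add is the use of (2.4) to bring CAS into the form (2.6), where the squeeze applies directly.

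## 3. Examples

The following exact computations show that the corrections to (2.3) cannot be avoided.

### 3.1. One-dimensional residual

Take $M=1$, $\mu=0$ and $\Sigma=\kappa_l=\kappa_h=\gamma=1$, so that $h=\delta t/2$ and $V_*=1$. For $V_0=1$, formula (2.3) predicts $V_n=1$ for all $n$. In fact (2.2) gives
$$
V_1=(1-\delta t)^2+2\delta t=1+\delta t^2,
$$
and (2.9) gives
$$
V_\infty=\frac{1+h+\sqrt{1+4h}}{2-h}=1+\delta t+O(\delta t^2).
$$
Thus $V_n$ does not converge to $V_*$ for any fixed $\delta t>0$, and the upper bound in (2.8) is attained to first order.

The same example shows that even the mean formula in (2.3) needs the mean-field Gaussian setting. For $\rho_0=\frac14\delta_{-1}+\frac34\delta_1$, reweighting has no effect, so $m_1=m_0=\frac12\ne Bm_0$. With finitely many walkers, the empirical mean receives independent noise of a fixed positive variance at each step, so it cannot converge to a constant.

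### 3.2. Two-dimensional residual

Take $H=\operatorname{diag}(1,2)$, and let all four entries of $V_0-V_*$ equal $1$. The off-diagonal entries predicted by (2.3) are $(1-2h)^n$ and $(1-4h)^n$, so the predicted covariance is not symmetric. As $h\to0$ with $nh\to1$, these entries tend to $e^{-2}$ and $e^{-4}$. By Proposition B.1, the true entries both tend to $e^{-3}$. Without commutation, the error in (2.3) therefore need not vanish with the time step.

## 4. Conclusions

For a quadratic residual and a Gaussian initial law, convergence of mean-field CAS follows from the identity $e^{-\kappa G_\rho}\propto p\rho$ and one matrix inequality. The continuous dynamics converges exponentially to $q^*$. The moments of the Euler scheme converge exactly when $\delta t<2\gamma(1+\kappa_h/\kappa_l)\lambda_{\min}(\Sigma)$. The convergence is then exponential, the limiting mean is $\mu$, and the limiting covariance is $\kappa_h^{-1}\Sigma+O(\delta t)$. Like the propositions of [1], these results do not cover nonquadratic residuals or the moving averages used in the practical algorithm.

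## Appendix A. Existence for the continuous dynamics

By a solution of (2.1) we mean a continuous adapted process satisfying the equation, with $\mathcal V(\rho_t)$ invertible at all times. The functions $p$, $zp$ and $zz^\top p$ are bounded and continuous, so $\mathcal M(\rho_t)$ and $\mathcal V(\rho_t)^{-1}$ are continuous in $t$. This justifies treating (2.1) as a linear SDE in Proposition 2.2.

To construct a solution, define $(m_t,V_t)$ by (2.5). Then $V_t=E_tV_0E_t+(I-E_t^2)V_*\succ0$. Solve the linear SDE obtained from (2.1) by replacing $\kappa\nabla G_{\rho_t}(z)$ with $H(z-\mu)+V_t^{-1}(z-m_t)$. Its law is Gaussian. In the time variable $t/(\gamma\kappa)$, its mean $a$ and covariance $C$ satisfy
$$
\dot a=-H(a-\mu)-V^{-1}(a-m),\qquad \dot C=-(H+V^{-1})C-C(H+V^{-1})+2(1+r)I .
$$
The pair $(m,V)$ solves these linear equations with the same initial data, so $(a,C)=(m,V)$. By Lemma 2.1, the process solves (2.1). By (2.5), every solution satisfies this same linear SDE, which gives uniqueness.

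## Appendix B. The explicit covariance formula

**Proposition B.1.** *There is a constant $K$, depending only on $H$, $r$ and $V_0$, such that for $0<h\lambda_M\le1/2$ and all $n\ge0$,*
$$
\|V_n-V_*-B^n(V_0-V_*)B^n\|\le Kh .
$$
*If $V_0$ commutes with $\Sigma$, then also $\|V_n-V_*-(I-2hH)^n(V_0-V_*)\|\le Kh$.*

*Proof.* Since $BV_*B=V_*-2hrI+h^2rH$, the recursion (2.6) reads
$$
V_{n+1}-V_*=B(V_n-V_*)B+h^2\big((2+r)H+V_n^{-1}\big).
$$
By (2.8), we can choose $s_0$ independently of $h$ in the stated range. Then (2.10) gives $V_n\succeq s_0^{-1}V_*$. The last term above therefore has norm at most $K_0h^2$, with $K_0$ independent of $n$ and $h$. Since $\|B\|=1-h\lambda_1$, the accumulated error is at most $K_0h^2/(1-\|B\|^2)\le K_0h/\lambda_1$.

In the commuting case, $B^n(V_0-V_*)B^n=B^{2n}(V_0-V_*)$. For $x=h\lambda_j\in(0,\frac12]$, factoring the difference of $n$th powers gives
$$
0\le(1-x)^{2n}-(1-2x)^n\le x^2\sum_{k\ge0}(1-x)^{2k}=\frac{x}{2-x}\le x .
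$$
Hence $\|B^{2n}-(I-2hH)^n\|\le h\lambda_M$, and both claims hold with $K=K_0/\lambda_1+\lambda_M\|V_0-V_*\|$. ∎

## References

Statement numbers refer to the arXiv versions.

[1] L. Lyu and H. Lei, *Consensus-based adaptive sampling and approximation for high-dimensional energy landscapes*, arXiv:2311.05009.

[2] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes, *Consensus-based sampling*, Stud. Appl. Math., 148 (2022), pp. 1069–1140; arXiv:2106.02519.

[3] A. Bouillon, A. Bodard, P. Patrinos, D. Nuyens and G. Samaey, *A localized consensus-based sampling algorithm*, arXiv:2505.24861.

[4] A. C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proc. Amer. Math. Soc., 14 (1963), pp. 438–443.

[5] P. Bougerol, *Kalman filtering with random coefficients and contractions*, SIAM J. Control Optim., 31 (1993), pp. 942–959.

[6] C. Liverani and M. P. Wojtkowski, *Generalization of the Hilbert metric to the space of positive definite matrices*, Pacific J. Math., 166 (1994), pp. 339–355.

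[7] H. Lee and Y. Lim, *Invariant metrics, contractions and nonlinear matrix equations*, Nonlinearity, 21 (2008), pp. 857–878.

[8] M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet, *Variational inference via Wasserstein gradient flows*, arXiv:2205.15902.

[9] A. Wibisono, *Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem*, Proceedings of the 31st Conference on Learning Theory, PMLR 75 (2018); arXiv:1802.08089.
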